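\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\softmax}{\mathrm{softmax}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
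\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}

\title{\bfseries The Optimal Worst-Case Exponent in the Finite-Head\\
Approximation of Mean-Field Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huan and Yuan proved that the optimal cross-entropy risk of a causal self-attention layer with \(N\) averaged heads exceeds the infinite-head optimum by \(O(N^{-1/2})\). We determine how far this estimate can be improved. Fix a finite vocabulary, the embedding dimension \(d\geq2\), and the sequence length \(L\geq2\). Let tokens and value maps be bounded, and let the query-key matrices have norm at most \(R\in[1,\infty]\). We show that the largest gap over all data laws and compact parameter sets is
\[
N^{-2}\min\{N,R^{\kappa}\}^{1-1/\kappa},
\]
up to constants and an arbitrarily small loss in the last exponent. Here \(\kappa=d-1\) for heads of dimension one, and \(\kappa=2d-2\) for heads of every larger dimension. Thus the rate is \(N^{-2}\) for fixed \(R\), and \(N^{-1-1/\kappa+o(1)}\) uniformly in \(R\). The exponent does not depend on \(L\), although the constants must when \(d\geq3\). A single data law attains the second rate when the query-key weights are unconstrained. The main step is a bound on the factorization norm of softmax attention that holds for weights of any size.
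\end{abstract}

\section{Introduction}

A multi-head attention layer \cite{Vaswani} adds the outputs of several heads, each with its own query, key, and value maps. When the sum is normalized to an average, the layer depends only on the empirical law of its heads. As for two-layer networks \cite{MMN,CB}, one may then replace this law by an arbitrary probability measure and obtain a convex variational problem. The usefulness of this relaxation depends on how many heads are needed to recover its optimal value.

Huan and Yuan \cite{HY} carried out this program for one causal layer with cross-entropy loss. Their static approximation theorem \cite[Theorem~4.1]{HY} bounds the gap
\[
\Delta_N(K,P)=\inf_{\omega_1,\ldots,\omega_N\in K}\calE\Bigl(\frac1N\sum_{i=1}^N\delta_{\omega_i}\Bigr)-\inf_{\rho\in\calP(K)}\calE(\rho)
\]
by \(CN^{-1/2}\). Here \(K\) is a compact set of head parameters and \(\calE\) is the risk under the data law \(P\). Their proof uses only a bound on the output of a head. It therefore holds however large the query-key weights are, including the regime in which softmax is close to a hard maximum. We ask for the best rate with this uniformity, and for the gain that comes from bounding these weights.

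For shallow networks, such questions are well understood. Maurey's sampling argument gives squared error \(O(1/N)\) \cite{Barron}. Makovoz \cite{Makovoz} improved this to \(O(N^{-1-1/k})\) for sigmoidal ridge functions on \(\R^k\), and Siegel and Xu \cite{SX} proved the exponent optimal and treated smoothly parameterized dictionaries. The same exponent governs the discrepancy of halfspaces \cite{Alexander,Mat95}. These bounds are driven by the dimension of the parameter space or of the input space. For attention, the query-key matrix alone has up to \(d^2\) parameters, and the input has \(Ld\) coordinates. Neither number gives the correct exponent.

Earlier work on the number of heads addresses other questions. Amsel, Yehudai, and Bruna \cite{AYB} separate low-rank from full-rank heads on a nearest-neighbor target. Yu et al.\ \cite{Yu} bound the parameter cost of using too few heads. Raikova \cite{Raikova} studies mixtures of scalar heads on one fixed input, and decides when sublinearly many heads suffice at a fixed tolerance. To our knowledge, the optimal rate at which \(N\) heads approach the mean-field optimum has not been determined.

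Let \(\Delta^\ast(N,R)\) be the supremum of \(\Delta_N(K,P)\) when tokens and value maps have norm at most one and query-key matrices have norm at most \(R\). With \(d_k\) the dimension of a head, put
\begin{equation}\label{eq:kappa}
\kappa=\min\{d_k,2\}\,(d-1).
\end{equation}
Our main result is the following. For fixed \(d,L\geq2\), a fixed nontrivial vocabulary projection, and every \(\eta>0\),
\begin{equation}\label{eq:main}
c\,\frac{\min\{N,R^\kappa\}^{1-1/\kappa}}{N^2}
\leq\Delta^\ast(N,R)\leq
C_\eta\,\frac{\min\{N,R^\kappa\}^{1-1/\kappa+\eta}}{N^2}
\qquad(N\geq1,\ 1\leq R\leq\infty).
\end{equation}

The results fall into three groups. First, we bound the factorization norm of the matrix of attention weights, with rows indexed by inputs and columns by heads (Theorem~\ref{thm:gamma}). The difficulty is that softmax, unlike a hard maximum, responds to the magnitude of a score as well as to its sign. This appears to cost one more dimension. Lemma~\ref{lem:split} removes the cost by moving each input to the walls of a polynomial partition. For finite \(R\) we add a low-rank approximation (Proposition~\ref{prop:rank}).

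Second, we show that any mixture of heads can be replaced by \(N\) of its own heads, equally weighted, with mean squared logit error at most the right side of \eqref{eq:main} (Theorem~\ref{thm:compress}). This gives the upper bound (Theorem~\ref{thm:upper}).

Third, we prove the lower bound (Theorem~\ref{thm:lower}). The exponent \(1+1/\kappa\) persists when the \(N\) heads may use arbitrary query-key weights, even for one data law and all \(N\) (Theorem~\ref{thm:free}). If \(d\geq3\) and \(L\geq4N\), the worst-case gap with unbounded query-key weights has order \(1/N\) (Proposition~\ref{prop:long}).

All results concern optimal values in the single-layer model of \cite{HY}. They do not assert that a training algorithm attains these values.

\section{Notation and model}

\subsection{Basic notation}

Vectors carry the Euclidean norm and matrices the operator norm. The coordinate vectors are \(\be_1,\be_2,\ldots\), and \(\lambda_m(G)\) is the \(m\)-th largest eigenvalue of a symmetric matrix \(G\). For a real \(m\times n\) matrix \(T\), the factorization norm is
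\[
\gamma_2(T)=\min\Bigl\{\max_i\norm{u_i}\max_j\norm{v_j}:\ T_{ij}=\inner{u_i}{v_j}\Bigr\}.
\]
It is a norm, and it does not increase when rows or columns are multiplied by numbers in \([-1,1]\); see \cite{MNT}. The Cauchy--Schwarz inequality for the trace norm gives
\begin{equation}\label{eq:trace}
\norm{T}_{\mathrm{tr}}\leq\sqrt{mn}\,\gamma_2(T).
\end{equation}

\subsection{Attention features and cross-entropy risk}

A head is \(\omega=(W_Q,W_K,W_V,W_O)\), where \(W_Q,W_K,W_V,W_O^\top\in\R^{d\times d_k}\). The vocabulary projection \(W_{\mathrm{out}}\in\R^{d\times d_v}\) is fixed. The head acts through its \emph{score matrix} and \emph{value map},
\[
A=W_QW_K^\top/\sqrt{d_k},\qquad B=W_VW_OW_{\mathrm{out}}.
\]
The possible score matrices are exactly the \(d\times d\) matrices of rank at most \(d_k\). For an input \(X=(x_1,\ldots,x_L)\) and \(s\leq l\leq L\), the causal attention weights and the logit feature are
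\[
p_{ls}(X;A)=\frac{\exp(x_l^\top Ax_s)}{\sum_{a\leq l}\exp(x_l^\top Ax_a)},
\qquad
\psi_l(X;\omega)=\sum_{s\leq l}p_{ls}(X;A)\,B^\top x_s\in\R^{d_v}.
\]
A \emph{data law} \(P\) is a joint law of \(X\) and one-hot labels \(Y_1,\ldots,Y_L\). For a probability measure \(\rho\) on heads, set \(z_l^\rho(X)=\int\psi_l(X;\omega)\rho(\mathrm d\omega)\) and
\[
\calE(\rho)=\E\,\frac1L\sum_{l=1}^L\Bigl(\log\sum_{b=1}^{d_v}e^{z^\rho_{l,b}(X)}-\inner{Y_l}{z_l^\rho(X)}\Bigr).
\]
Logits are measured in the Hilbert norm \(\norm{z}_\calH^2=\E\,L^{-1}\sum_l\norm{z_l(X)}^2\).

As in the assumptions of \cite{HY}, we impose no relation between \(Y_l\) and the embedding \(x_{l+1}\). In \cite{HY} the labels are functions of \(X\). Remark~\ref{rem:labels} shows that \eqref{eq:main} also holds under that restriction.

\section{Assumptions}

The following two assumptions are in force throughout.

\begin{assumption}[Nontrivial architecture]\label{ass:arch}
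We have \(d\geq2\), \(L\geq2\), \(d_k\geq1\), and \(d_v\geq2\). The matrix \(W_{\mathrm{out}}\) has two distinct columns, which we take to be the first two.
\end{assumption}

\begin{assumption}[Bounded tokens and values]\label{ass:bounded}
All tokens satisfy \(\norm{x_s}\leq1\). All heads belong to
\[
\Omega_R=\{\omega:\ \norm{A}\leq R,\ \norm{B}\leq1\}
\]
for some \(R\in[1,\infty]\). In particular, \(\norm{\psi_l(X;\omega)}\leq1\).
\end{assumption}

If all columns of \(W_{\mathrm{out}}\) were equal, the risk would be constant. Precisely, \(\Delta^\ast(N,R)\) is the supremum of \(\Delta_N(K,P)\) over all data laws and all nonempty compact \(K\subset\Omega_R\).

Constants \(c,C>0\) may depend on \(d,L,d_v,W_{\mathrm{out}}\), and on the exponents \(\alpha,\eta\) when these are present. They never depend on \(N,R,d_k,K\), or \(P\).

\begin{lemma}[Quadratic bounds for the risk]\label{lem:risk}
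\leavevmode
\begin{enumerate}
\item If \(K\) is compact, then \(\calE\) has a minimizer \(\rho_\ast\) in \(\calP(K)\). Every probability measure \(\nu\) on \(\supp\rho_\ast\) satisfies
\[
\calE(\nu)-\calE(\rho_\ast)\leq\tfrac14\norm{z^\nu-z^{\rho_\ast}}_\calH^2.
\]
\item Let \(\rho_\ast\in\calP(\Omega_\infty)\) be a \emph{teacher}, meaning that \(Y_l\) has conditional law \(\softmax(z_l^{\rho_\ast}(X))\) given \(X\). Put \(f_l^\nu=z^\nu_{l,1}-z^\nu_{l,2}\). Then every \(\nu\in\calP(\Omega_\infty)\) satisfies
\[
\calE(\nu)-\calE(\rho_\ast)\geq\frac1{2e^4d_v^2}\,\E\,\frac1L\sum_{l=1}^L\abs{f_l^\nu-f_l^{\rho_\ast}}^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Expand the loss to second order around \(z^{\rho_\ast}\). The linear term is \(\int\Phi\dd(\nu-\rho_\ast)\), where
\[
\Phi(\omega)=\E\,\frac1L\sum_l\inner{\softmax(z_l^{\rho_\ast}(X))-Y_l}{\psi_l(X;\omega)}.
\]
At a logit \(z\) with \(\pi=\softmax(z)\), the Hessian of the loss is the quadratic form \(u\mapsto\sum_{a<b}\pi_a\pi_b(u_a-u_b)^2\).

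In the first case, a minimizer exists by weak compactness and continuity. Differentiating toward \(\delta_\omega\) gives \(\Phi(\omega)\geq\int\Phi\dd\rho_\ast\) on \(K\). Hence the continuous function \(\Phi\) is constant on \(\supp\rho_\ast\), as in \cite[Theorem~4.3]{HY}, and the linear term vanishes. The Hessian form is a variance, so it is at most \(\frac14(\max_a u_a-\min_a u_a)^2\leq\frac12\norm u^2\).

In the second case \(\Phi\equiv0\). All logits on the segment have norm at most one, so \(\pi_1,\pi_2\geq e^{-2}/d_v\). Keeping only the term \((a,b)=(1,2)\) gives the claim.
\end{proof}

\section{Factorization of attention weights}

\subsection{Light tilings}

We use two partition theorems. Let \(r\geq2\) be an integer, and let \(\mathcal Y\subset\R^\kappa\) be a finite set with \(\abs{\mathcal Y}\geq4r\).

\begin{enumerate}
\item[(P1)] \emph{Polynomial partitions} \cite{GK,BB}; see \cite[Sections~2 and~4]{AMS}. There is a nonzero polynomial \(g\) of degree \(O_\kappa(r^{1/\kappa})\) such that \(\{g\neq0\}\) has \(O_\kappa(r)\) connected components, called cells, each containing at most \(\abs{\mathcal Y}/r\) points of \(\mathcal Y\). The zero set of a nonzero polynomial of degree at most \(\sigma\) meets \(O_{\kappa,\sigma}(r^{1-1/\kappa})\) cells.
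\item[(P2)] \emph{Simplicial partitions} \cite{Mat92}. The set \(\mathcal Y\) splits into at most \(4r\) classes of size at most \(\abs{\mathcal Y}/r\), each contained in a simplex, so that every hyperplane crosses \(O_\kappa(r^{1-1/\kappa})\) of the simplices. The simplices are relatively open and may be unbounded or lower-dimensional. To cross means to meet without containing. For \(\kappa=1\), one takes consecutive intervals.
\end{enumerate}

A finite family of points is \emph{generic} if all their coordinates are algebraically independent over \(\mathbb Q\). A nonzero polynomial of degree \(D\) vanishes at fewer than \(\binom{D+\kappa}{\kappa}\) generic points. Indeed, the interpolation determinant is a nonzero integer polynomial in the coordinates.

Fix \(\alpha\in(1-1/\kappa,1)\). A \emph{rectangle} is a product \(I\times J\) of finite sets of rows and columns. A \emph{tiling} is a partition of it into rectangles \(I_\nu\times J_\nu\), called tiles. Empty rectangles are discarded.

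\begin{definition}[Light tiling]
A tiling of \(I\times J\) is \emph{\(\Lambda\)-light} if every row belongs to at most \(\Lambda\) tiles and every column \(j\) satisfies
\[
\sum_{\nu:\,j\in J_\nu}\abs{I_\nu}^\alpha\leq\Lambda\abs I^\alpha.
\]
\end{definition}

\begin{lemma}[Calculus of light tilings]\label{lem:tiling}
\leavevmode
\begin{enumerate}
\item Refining every tile of a \(\Lambda\)-light tiling by a \(\Lambda'\)-light tiling gives a \(\Lambda\Lambda'\)-light tiling.
\item If \(\gamma_2(T|_{I_\nu\times J_\nu})\leq\Gamma\abs{I_\nu}^{\alpha/2}\) on each tile of a \(\Lambda\)-light tiling, then \(\gamma_2(T)\leq\Lambda\Gamma\abs I^{\alpha/2}\).
\item Let \(r\geq2\), and call some subrectangles of \(I\times J\) good. Suppose that every subrectangle \(I'\times J'\) splits into at most \(M\) good rectangles and some residual rectangles \(I_c\times J_c\). Suppose also that the \(I_c\) are disjoint, that \(\abs{I_c}\leq\abs{I'}/r\), and that each column lies in at most \(r^\alpha/2\) of the \(J_c\). Then \(I\times J\) has a \(2M\log_2(2\abs I)\)-light tiling by good rectangles.
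\end{enumerate}
\end{lemma}

\begin{remark}[Relation to range searching]
This lemma is the bookkeeping of multilevel partition trees \cite{Mat92,AMS}. The link between such data structures and matrix factorizations appears in \cite{Larsen14,MNT}.
\end{remark}

\begin{proof}
The first statement follows from the definition.

For the second, factor each block with row vectors of norm at most one, using mutually orthogonal spaces for different tiles. Add the vectors attached to each row, and those attached to each column. This factors \(T\) with squared row norms at most \(\Lambda\) and squared column norms at most \(\Gamma^2\Lambda\abs I^\alpha\).

For the third, split the residual rectangles recursively. There are at most \(\log_2(2\abs I)\) levels, and a row belongs to at most one residual rectangle on each level. For a fixed column, the sum of \(\abs{I_c}^\alpha\) over the residual rectangles containing it at least halves from one level to the next. Its good tiles therefore contribute at most \(2M\abs I^\alpha\).
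\end{proof}

In each application of the third statement, a column will lie in \(O(r^{1-1/\kappa})\) of the sets \(J_c\), with a constant independent of \(r\). We then fix \(r\) so large that this number is at most \(r^\alpha/2\). Moreover, a rectangle with one row will always split into two good rectangles. This disposes of the case \(\abs{I'}<4r\), and of the boundedly many generic points on \(\{g=0\}\) in (P1).

\subsection{Smooth functions of simple matrices}

\begin{definition}[Simple matrix]
A nonnegative matrix \(Z\) on \(I\times J\) is \emph{\(\sigma\)-simple} if there are points \(y_i\in\R^\kappa\), \(i\in I\), with the following property. For every column \(j\) and every \(\tau\geq0\), there is a set \(S\subset\R^\kappa\) such that
\[
Z_{ij}\leq\tau\iff y_i\in S,
\]
and \(S\) is defined by a Boolean combination of at most \(\sigma\) polynomial inequalities of degree at most \(\sigma\).
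\end{definition}

Simplicity passes to subrectangles. A nonnegative matrix with one row is \(1\)-simple. So is every matrix \((a_ib_j)\) with \(a_i,b_j\geq0\), as one sees by taking \(y_i=a_i\be_1\).

\begin{lemma}[Smooth composition]\label{lem:smooth}
Let \(Z^1,\ldots,Z^k\) be \(\sigma\)-simple matrices on \(I\times J\), and let \(F\) be smooth on \([0,1]^k\). Then \(T_{ij}=F(e^{-Z^1_{ij}},\ldots,e^{-Z^k_{ij}})\) satisfies
\[
\gamma_2(T)\leq C_{k,\sigma}\norm F_{C^k}\abs I^{\alpha/2}\log_2^k(2\abs I).
\]
\end{lemma}

\begin{proof}
Consider first one simple matrix \(Z\) and one threshold \(\tau\). Call a rectangle good if \(\mathbf 1\{Z_{ij}\leq\tau\}\) is constant on it. Describe the set attached to each column by a Boolean combination of conditions \(f>0\). Replace every \(f\) by \(f-\varepsilon\), where \(\varepsilon>0\) is smaller than all positive values \(f(y_i)\). No condition changes at any \(y_i\), and now no polynomial vanishes there. We may therefore perturb the \(y_i\) to be generic.

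Apply (P1) to the rows of a subrectangle. Let \(I_c\) be the rows in cell \(c\), and let \(J_c\) be the columns one of whose polynomials has a zero in that cell. Together with \(I_c\), the remaining columns form two good rectangles. Lemma~\ref{lem:tiling}(3) gives a \(C\log_2(2\abs I)\)-light tiling by good rectangles.

Refining successively, we find that any product of at most \(k\) indicators \(\mathbf 1\{Z^a_{ij}\leq\tau_a\}\) is constant on the tiles of a \(C\log_2^k(2\abs I)\)-light tiling. By Lemma~\ref{lem:tiling}(2), its factorization norm is at most \(C\abs I^{\alpha/2}\log_2^k(2\abs I)\), uniformly in the thresholds. Finally, the fundamental theorem of calculus in each variable gives
\[
F(z)=\sum_{E\subset\{1,\ldots,k\}}\int_{[0,1]^E}\partial_EF(w_E,0)\prod_{a\in E}\mathbf 1\{w_a\leq z_a\}\dd w_E,
\]
where \(\partial_E=\prod_{a\in E}\partial_a\). Substitute \(z_a=e^{-Z_{ij}^a}\) and use the triangle inequality.
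\end{proof}

\subsection{A bound for weights of any size}

The sign of a score \(q^\top Ak\) depends on the directions of \(q\) and \(k\), which have \(2d-2\) parameters. Its magnitude depends on \(2d-1\) parameters. The next lemma writes the magnitude, tile by tile, as a sum of nonnegative terms that each depend on only \(\kappa\) parameters.

\begin{lemma}[Splitting of a score]\label{lem:split}
Let the points \((q_i,k_i)\in\R^{2d}\), \(i\in I\), be generic, and let the matrices \(A_j\), \(j\in J\), have rank at most \(d_k\). Put \(t_{ij}=q_i^\top A_jk_i\). There is a \(C\log_2^2(2\abs I)\)-light tiling such that, on each tile,
\begin{enumerate}
\item either \(t\geq0\) throughout or \(t\leq0\) throughout;
\item the matrix \((\abs{t_{ij}})\) is a sum of \(\sigma\) matrices that are \(\sigma\)-simple.
\end{enumerate}
The constants \(C\) and \(\sigma\) depend only on \(d\) and \(\alpha\).
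\end{lemma}

\begin{proof}
\emph{The case \(d_k\geq2\).} Here \(\kappa=2d-2\). Dividing \(q_i\) and \(k_i\) by their first coordinates gives generic points \(y_i\in\R^\kappa\) and scalars \(\mu_i\) such that
\[
t_{ij}=\mu_if_j(y_i).
\]
Each \(f_j\) is a polynomial of degree at most two that is affine in the last coordinate. Write \(y=(y',y_\kappa)\), and choose \(H>\max_i\abs{y_{i,\kappa}}\).

Apply (P1) to the rows of a subrectangle. Let \(I_c\) be the rows in a cell \(O_c\). Let \(J_c\) be the columns for which \(f_j\not\equiv0\) and \(f_j\) has a zero in \(O_c\). The choice of \(r\) depends only on \(d\) and \(\alpha\), and hence so does the bound on \(\deg g\). By Lemma~\ref{lem:tiling}(3), it suffices to split the product of \(I_c\) with the remaining columns into boundedly many rectangles having the two required properties.

Whenever the polynomial \(\xi\mapsto(H^2-\xi^2)g(y',\xi)\) is nonzero, list its distinct real roots as \(\xi_1(y')<\xi_2(y')<\cdots\). For \(i\in I_c\), there are \(e\leq\deg g+1\) and \(\theta_i\in(0,1)\) with
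\[
y_{i,\kappa}=\theta_i\xi_e(y_i')+(1-\theta_i)\xi_{e+1}(y_i').
\]
The open segment between \((y_i',\xi_e(y_i'))\) and \((y_i',\xi_{e+1}(y_i'))\) lies in \(O_c\).

Split the rows according to \(e\) and the sign of \(\mu_i\). Split the columns outside \(J_c\) according to the sign of \(f_j\) on \(O_c\). On each resulting rectangle \(t\) has constant sign. Since \(f_j\) is affine on the segment and does not change sign there,
\begin{equation}\label{eq:split}
\abs{t_{ij}}=\abs{\mu_i}\theta_i\abs{f_j(y_i',\xi_e(y_i'))}
+\abs{\mu_i}(1-\theta_i)\abs{f_j(y_i',\xi_{e+1}(y_i'))}.
\end{equation}
The first term is at most \(\tau\) exactly when the point \((y_i',\abs{\mu_i}\theta_i)\) belongs to
\[
\bigl\{(y',\mu)\in\R^{\kappa-1}\times\R:\ \xi_e(y')\text{ is defined and }\mu\abs{f_j(y',\xi_e(y'))}\leq\tau\bigr\}.
\]
This set is described by a first-order formula over \(\R\) of bounded length, whose parameters are \(H\), \(\tau\), and the coefficients of \(g\) and \(f_j\). By Tarski--Seidenberg quantifier elimination, it is defined by boundedly many polynomial inequalities of bounded degree. Thus the first term of \eqref{eq:split} is \(\sigma\)-simple for some \(\sigma=\sigma(d,\alpha)\). The same argument applies to the second. We may pad the sum with zero matrices.

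\emph{The case \(d_k=1\).} Here \(\kappa=d-1\), and \(t_{ij}=\inner{q_i}{u_j}\inner{k_i}{v_j}\) for some vectors \(u_j,v_j\). Write \(\inner{q_i}{u_j}=\mu_if_j(y_i)\), with distinct \(y_i\in\R^\kappa\) and affine \(f_j\). Apply (P2) to the rows of a subrectangle. Let \(J_c\) be the columns for which \(\{f_j=0\}\) crosses the simplex of the class \(I_c\).

Intersect the closure of this simplex with a cube containing all the \(y_i\). The result is a polytope with boundedly many vertices \(w_a\). For \(j\notin J_c\), the function \(f_j\) does not change sign on it. Writing \(y_i=\sum_a\theta_{ia}w_a\) as a convex combination, we get
\[
\abs{\inner{q_i}{u_j}}=\sum_a\abs{\mu_i}\theta_{ia}\abs{f_j(w_a)}.
\]
After splitting rows and columns by sign, Lemma~\ref{lem:tiling}(3) gives a \(C\log_2(2\abs I)\)-light tiling. On each tile, the first factor of \(t\) is, up to a fixed sign, a sum of boundedly many nonnegative matrices of rank at most one. Refine in the same way for the second factor. The entrywise product of two such sums is again such a sum, and its terms are simple.
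\end{proof}

\begin{theorem}[Factorization norm of attention]\label{thm:gamma}
Let \(\eta>0\) and \(s\leq l\leq L\). For any inputs \(X^1,\ldots,X^m\) and any matrices \(A_1,\ldots,A_n\) of rank at most \(d_k\),
\[
\gamma_2\bigl((p_{ls}(X^i;A_j))_{ij}\bigr)^2\leq C_\eta\,m^{1-1/\kappa+\eta}.
\]
The constant does not depend on \(n\) or on the norms of the \(A_j\).
\end{theorem}

\begin{remark}[Comparison with kernel coresets]
Factorizations are a standard route to coresets for kernel sums. They have been obtained from positive definiteness \cite{PT}, from power series on a bounded domain \cite{KL}, and from decompositions adapted to smooth distance kernels \cite{CKW}. Attention weights are not a positive definite kernel or a function of a distance, and their derivatives in \(X\) are unbounded as \(\norm{A_j}\to\infty\). Lemma~\ref{lem:split} takes the place of those structures.
\end{remark}

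\begin{proof}
The case \(l=1\) is trivial. By continuity of \(\gamma_2\) and of the weights, we may assume that the inputs are generic. For each pair \(a<b\leq l\), the points \((x_l^i,x_a^i-x_b^i)\) are then generic. Apply Lemma~\ref{lem:split} to all these pairs in turn, refining at each step. This gives a \(C\log_2^{L^2}(2m)\)-light tiling on whose tiles no difference of two scores changes sign.

Fix a tile \(I_\nu\times J_\nu\). Order the \(l\) scores decreasingly by their sums over the tile. Since differences do not change sign, this order is valid at every entry of the tile. Let \(g_1,\ldots,g_{l-1}\geq0\) be the consecutive gaps, and put \(z_a=e^{-g_a}\). The token in place \(a\) has attention weight
\[
\frac{z_1\cdots z_{a-1}}{1+z_1+z_1z_2+\cdots+z_1\cdots z_{l-1}}.
\]
By Lemma~\ref{lem:split}, \(z_a=\prod_{b=1}^\sigma e^{-Z^{a,b}}\) with \(\sigma\)-simple matrices \(Z^{a,b}\). The weight is therefore one of finitely many fixed rational functions of the variables \(e^{-Z^{a,b}}\). Each is smooth on the closed unit cube, because its denominator is at least one there.

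Lemma~\ref{lem:smooth} bounds the factorization norm on the tile by \(C\abs{I_\nu}^{\alpha/2}\log_2^C(2m)\). Lemma~\ref{lem:tiling}(2) then bounds that of the whole matrix by \(Cm^{\alpha/2}\log_2^C(2m)\). It remains to choose \(\alpha<1-1/\kappa+\eta\).
\end{proof}

\subsection{Bounded score matrices}

\begin{proposition}[Low-rank approximation]\label{prop:rank}
Let \(1\leq R<\infty\), \(0<\delta\leq1/2\), and \(s\leq l\leq L\). Let \(\mathcal A\) be the set of matrices of rank at most \(d_k\) and norm at most \(R\). There is a linear space of functions on \(\mathcal A\), of dimension at most \(CR^\kappa\log^C(2R/\delta)\), that approximates every function \(p_{ls}(X;\cdot)\) uniformly within \(\delta\).
\end{proposition}

\begin{proof}
\emph{Local expansion.} Put \(c_0=1/(4L)\). We claim that, for every \(t\in\R^l\), the function
\[
(\zeta,w_1,\ldots,w_l)\mapsto\softmax_s\bigl((\zeta t_a+w_a)_{a\leq l}\bigr)
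\]
is holomorphic and bounded by \(3\) on the polydisc \(\abs{\zeta-1},\abs{w_a}<c_0\). Indeed, we may assume that \(\max_at_a=0\). Then
\[
\abs{e^{\zeta t_a+w_a}-e^{t_a}}\leq c_0(1+\abs{t_a})e^{(1-\abs{t_a})/2}\leq2c_0.
\]
So the denominator has modulus at least \(1/2\), and the numerator has modulus at most \(3/2\). By Cauchy's estimates, the Taylor polynomial of degree \(D=\lceil C\log(2/\delta)\rceil\) has error at most \(\delta\) on the polydisc of radius \(c_0/2\).

Call a product \(\mathcal X'\times\mathcal A'\) of a set of inputs and a set of matrices \emph{regular} if on it
\[
A^\top x_l=\zeta(X,A)\,u(X)+w(X,A),\qquad\abs{\zeta-1}\leq c_0/2,\quad\norm w\leq c_0/2,
\]
where the functions \(\zeta(X,\cdot)\) span a space of dimension at most \(d\). On a regular set, apply the expansion with \(t_a=\inner{u(X)}{x_a}\) and \(w_a=x_l^\top Ax_a-\zeta t_a\). For fixed \(X\), the Taylor polynomial has degree at most \(D\) in the entries of \(A\) and \(d\) further fixed functions of \(A\). It thus lies in a fixed space of dimension at most \((D+1)^{d^2+d}\). We extend these functions by zero outside \(\mathcal A'\). It now suffices to partition all pairs \((X,A)\) into \(CR^\kappa\log^2(2R)\) regular sets.

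\emph{Choice of a scale.} Put \(c_1=c_0/6\), and write \(x_l=\norm{x_l}q\) with \(q\) a unit vector. Using dyadic cubes, choose nested partitions of the unit sphere, indexed by \(h=1,\frac12,\frac14,\ldots\), into \(O(h^{1-d})\) pieces of diameter at most \(h\). Mark a point in each piece, and let \(q_h\) be the marked point of the piece containing \(q\). Let \(h_0\) be the largest scale not exceeding \(c_1/R\).

We assign a scale \(h\) to each pair \((X,A)\). If \(d_k\geq2\), take \(h=h_0\). If \(d_k=1\), take the largest \(h>h_0\) with
\[
c_1\norm{A^\top q_h}\geq Rh,
\]
and take \(h=h_0\) if there is none. Since the partitions are nested, the pairs with a given scale and a given piece at that scale form a product set. On this set,
\[
A^\top q=\zeta_1A^\top q_h+w',\qquad\abs{\zeta_1-1}\leq c_1,\quad\norm{w'}\leq c_1.
\]
For \(h=h_0\), take \(\zeta_1=1\). For \(h>h_0\), write \(A=uv^\top\) with \(\norm v=1\), and take \(\zeta_1=\inner uq/\inner u{q_h}\) and \(w'=0\). In both cases the functions \(\zeta_1(X,\cdot)\) span at most \(d\) dimensions.

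Moreover \(\norm{A^\top q_h}\leq M_h\), where \(M_h=R\) if \(d_k\geq2\), and \(M_h=3Rh/c_1\) if \(d_k=1\). The second bound is clear for \(h=1\). For \(h<1\), it follows from the failure of the test at scale \(2h\) and from \(\norm{q_h-q_{2h}}\leq2h\). Note that \(M_h\geq1\).

\emph{Rounding.} Every vector of norm at most \(M_h\) has the form \(\zeta_2v_0+w''\), with \(\abs{\zeta_2-1}\leq c_1\), \(\norm{w''}\leq c_1\), and \(v_0\) in a fixed set of \(O(M_h^{d-1}\log(2M_h))\) vectors. If its norm is at most \(c_1\), take \(v_0=0\). Otherwise, round its direction to a \((c_1/M_h)\)-net, and round its length down to a number \(c_1(1+c_1)^e\) with \(e\) an integer.

Split the matrices according to the vector \(v_0\) assigned to \(A^\top q_h\). The resulting product sets are regular, with \(\zeta=\zeta_1\zeta_2\) and \(u(X)=\norm{x_l}v_0\). Each scale in use contributes
\[
O\bigl(h^{1-d}M_h^{d-1}\log(2R)\bigr)=O\bigl(R^\kappa\log(2R)\bigr)
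\]
sets, and there are \(O(\log(2R))\) scales.
\end{proof}

\section{Static mean-field approximation}

\begin{lemma}[Middle eigenvalue of a Gram matrix]\label{lem:gram}
Let \(\alpha\in(1-1/\kappa,1)\) and \(\eta>0\). There are constants \(C,C'\geq1\) with the following property. Put \(n_R=C'R^{\kappa(1+\eta)}\in[1,\infty]\). For every data law, the Gram matrix \(G\) in \(\calH\) of the features of any \(n\geq2\) heads in \(\Omega_R\) satisfies
\[
n\,\lambda_{\lceil n/2\rceil}(G)\leq\beta(n):=
\begin{cases}Cn^\alpha,&n<n_R,\\ Cn^{-2},&n\geq n_R.\end{cases}
\]
\end{lemma}

\begin{proof}
Draw \(X\) from the data law. Independently, draw a position \(l\) and a vocabulary index \(b\) uniformly. Define the random vector \(a\in\R^n\) by
\begin{equation}\label{eq:row}
a_j=\psi_{l,b}(X;\omega_j)=\sum_{s\leq l}\sum_{e\leq d}x_{s,e}\,p_{ls}(X;A_j)\,(B_j)_{eb}.
\end{equation}
Then \(G=d_v\Sigma\), where \(\Sigma=\E\,aa^\top\).

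Let \(m=\lceil n/2\rceil\), and let \(T\) have \(m\) independent copies of \(a\) as rows. Separating the values of \((l,b)\) in \eqref{eq:row} writes \(T\) as a sum of boundedly many matrices of attention weights, with rows and columns multiplied by numbers in \([-1,1]\). Theorem~\ref{thm:gamma} gives \(\gamma_2(T)^2\leq Cm^\alpha\). By the arithmetic-geometric mean inequality and \eqref{eq:trace},
\[
\det(TT^\top)\leq\bigl(\norm T_{\mathrm{tr}}/m\bigr)^{2m}\leq(Cnm^{\alpha-1})^m.
\]
On the other hand, the Cauchy--Binet formula and the independence of the rows give
\[
\E\det(TT^\top)=m!\sum_{\abs E=m}\det\Sigma_{E,E}\geq m!\,\lambda_m(\Sigma)^m.
\]
The inequality holds because the sum is the \(m\)-th elementary symmetric function of the eigenvalues of \(\Sigma\). Since \(m!\geq(m/e)^m\), we obtain \(\lambda_m(\Sigma)\leq Cnm^{\alpha-2}\). This proves the first bound.

Now let \(n\geq n_R\), so that \(R<\infty\). Apply Proposition~\ref{prop:rank} with \(\delta=n^{-2}\). By \eqref{eq:row}, every value of \(a\) is within Euclidean distance \(C\sqrt n\,\delta\) of a fixed subspace \(V\subset\R^n\). If \(C'\) is large enough, then
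\[
\dim V\leq CR^\kappa\log^C(2Rn^2)\leq Cn^{1/(1+\eta)}\log^C(2n^3)<n/2.
\]
Every unit vector \(w\perp V\) satisfies \(w^\top Gw\leq Cn\delta^2\). The min-max principle gives \(\lambda_m(G)\leq Cn^{-3}\).
\end{proof}

\begin{theorem}[Equal-weight compression of a mixture of heads]\label{thm:compress}
Let \(\eta>0\), \(N\geq1\), and \(1\leq R\leq\infty\). For every data law and every \(\rho\in\calP(\Omega_R)\), there are heads \(\omega_1,\ldots,\omega_N\in\supp\rho\), not necessarily distinct, whose empirical measure \(\widehat\rho^N\) satisfies
\[
\bigl\lVert z^{\widehat\rho^N}-z^\rho\bigr\rVert_\calH^2\leq C_\eta N^{-2}\min\{N,R^\kappa\}^{1-1/\kappa+\eta}.
\]
\end{theorem}

\begin{remark}[Relation to discrepancy theory]
The passage from Theorem~\ref{thm:gamma} to this statement uses standard ideas. These are iterated partial rounding \cite{BF}, repeated halving as in \cite{PT}, and the links between determinants, eigenvalues, and mean-square discrepancy \cite{Mat13,Larsen19}. We include the argument so that no logarithm is lost for fixed \(R\).
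\end{remark}

\begin{proof}
We use the notation of Lemma~\ref{lem:gram}. Let \(n\) be even, and let \(v_1,\ldots,v_n\in\calH\) be features of heads in \(\Omega_R\). We first find a set \(E\) of exactly \(n/2\) indices with
\begin{equation}\label{eq:halve}
\Bigl\lVert\sum_{j\in E}v_j-\frac12\sum_{j=1}^nv_j\Bigr\rVert_\calH\leq C\min\{n,n_R\}^{\alpha/2}.
\end{equation}

Start from \(x=(\frac12,\ldots,\frac12)\). We modify \(x\) inside \([0,1]^n\), keeping the sum of its coordinates equal to \(n/2\). Let \(S\) be the set of its nonintegral coordinates and \(k=\abs S\). Since the sum is an integer, \(k\neq1\).

If \(k\geq2\), let \(G\) be the Gram matrix of \((v_j)_{j\in S}\). Put \(m=\lceil k/2\rceil\) and \(\lambda=2\beta(k)/k\), so that \(\lambda>\lambda_m(G)\). Among the \(y\in[0,1]^S\) with the same sum as \(x_S\), choose a minimizer of
\[
Q(y)=(y-x_S)^\top(G-\lambda I)(y-x_S).
\]
Since \(Q(y)\leq Q(x_S)=0\),
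\[
\Bigl\lVert\sum_{j\in S}(y_j-x_j)v_j\Bigr\rVert_\calH^2\leq\lambda k=2\beta(k).
\]

Suppose that \(y\) had more than \(m\) nonintegral coordinates. The vectors of sum zero supported on them would form a space of dimension at least \(m\). By the min-max principle, this space contains a unit vector \(w\) with \(w^\top Gw\leq\lambda_m(G)<\lambda\). Then \(Q\) is strictly concave on a feasible segment centered at \(y\), which contradicts minimality.

Replacing \(x_S\) by \(y\) therefore leaves at most \(\lceil k/2\rceil\leq2k/3\) nonintegral coordinates. Repeat until none remain. The values of \(k\) decrease geometrically, so the errors \(\sqrt{2\beta(k)}\) sum to at most \(C\min\{n,n_R\}^{\alpha/2}\). This proves \eqref{eq:halve}.

Choose an integer \(h\) with \(2^h\geq N\), and sample \(2^hN\) heads independently from \(\rho\). The mean squared distance from their average feature to \(z^\rho\) is at most \(1/(2^hN)\). Hence some sample in \(\supp\rho\) has distance at most \(1/N\). Halve this sample \(h\) times using \eqref{eq:halve}. The total error is at most
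\[
\frac1N+C\sum_{i=1}^h\frac{\min\{2^iN,n_R\}^{\alpha/2}}{2^iN}
\leq\frac CN\min\{N,n_R\}^{\alpha/2}
\leq\frac CN\min\{N,R^\kappa\}^{(1+\eta)\alpha/2}.
\]
The number \((1+\eta)\alpha\) can be taken arbitrarily close to \(1-1/\kappa\). Squaring and renaming \(\eta\) completes the proof.
\end{proof}

\begin{theorem}[Upper bound for the optimal risk]\label{thm:upper}
Under Assumptions~\ref{ass:arch} and~\ref{ass:bounded}, for all \(\eta>0\), \(N\geq1\), and \(1\leq R\leq\infty\),
\[
\Delta^\ast(N,R)\leq C_\eta N^{-2}\min\{N,R^\kappa\}^{1-1/\kappa+\eta}.
\]
\end{theorem}

\begin{remark}[Comparison with the Monte Carlo bound]
Other bounds on tokens and value maps reduce to ours by rescaling, which multiplies the features and \(R\) by constants. Lemma~\ref{lem:risk}(1) does not use the normalization. Thus, for the compact parameter and token sets of \cite[Theorem~4.1]{HY}, the gap is always \(O(N^{-2})\). The price is a constant that depends on the dimensions and on the size of the query-key weights.
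\end{remark}

\begin{proof}
Apply Theorem~\ref{thm:compress} to a minimizer of \(\calE\) in \(\calP(K)\), and use Lemma~\ref{lem:risk}(1).
\end{proof}

\section{Lower bounds}

\subsection{Ridge functions inside an attention head}

For \(n\geq1\) and \(j=(j',j_\kappa)\in\{0,\ldots,n-1\}^\kappa\), define
\[
h_j^n(y)=\tanh\bigl(ny_\kappa-\inner{j'}{y'}-j_\kappa\bigr),\qquad y=(y',y_\kappa)\in\R^\kappa.
\]

\begin{lemma}[A well-conditioned family]\label{lem:riesz}
There are \(H\geq2\) and \(c_2\in(0,1]\), depending only on \(\kappa\), with the following property. If \(y\) is uniform on \(\mathcal D=[-1,1]^{\kappa-1}\times[-H,H]\), then for all \(n\geq1\) and all real coefficients \(a_j\),
\[
\E\Bigl\lvert\sum_ja_jh_j^n(y)\Bigr\rvert^2\geq\frac{c_2}n\sum_ja_j^2.
\]
\end{lemma}

\begin{remark}[Comparison with lower bounds for halfspaces]
Estimates of this type underlie Alexander's discrepancy bound \cite{Alexander} and the entropy bounds of \cite{Makovoz,SX}. The counting argument in Theorem~\ref{thm:free} follows the method of the latter two papers. What is specific to attention is that one head of dimension two realizes an arbitrary sigmoidal ridge function of \(2d-2\) variables.
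\end{remark}

\begin{proof}
Put \(F=\sum_ja_jh_j^n\) and \(\phi(u)=\tanh(u+\frac12)-\tanh u\). Then
\[
\widetilde F(y):=F\Bigl(y',y_\kappa+\frac1{2n}\Bigr)-F(y)=\sum_ja_j\,\phi\bigl(ny_\kappa-\inner{j'}{y'}-j_\kappa\bigr).
\]
We have \(\abs{\phi(u)}\leq Ce^{-2\abs u}\). The Fourier transform of \(\phi\) has modulus \(2\pi\abs{\sin(\tau/4)/\sinh(\pi\tau/2)}\), which is bounded away from zero on \([\pi,3\pi]\). With \(\widehat a(\xi)=\sum_ja_je^{-\mathrm i\inner j\xi}\), Plancherel's theorem gives
\[
\int_\R\lvert\widetilde F(y)\rvert^2\dd y_\kappa=\frac1{2\pi n}\int_\R\lvert\widehat\phi(\tau)\rvert^2\abs{\widehat a(\tau y',\tau)}^2\dd\tau.
\]
Integrate over \(y'\in[-1,1]^{\kappa-1}\), restrict to \(\tau\in[\pi,3\pi]\), and substitute \(\xi=(\tau y',\tau)\). The Jacobian is bounded, and the image contains the period cube \([-\pi,\pi]^{\kappa-1}\times[\pi,3\pi]\). Parseval's identity yields
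\[
\int_{[-1,1]^{\kappa-1}\times\R}\lvert\widetilde F\rvert^2\geq\frac cn\sum_ja_j^2,
\]
with \(c\) depending only on \(\kappa\).

Since \(\abs{\inner{j'}{y'}+j_\kappa}\leq\kappa n\), the Cauchy--Schwarz inequality shows that, for \(H>\kappa+1\), the region \(\abs{y_\kappa}>H-1\) contributes at most
\[
Cn^{\kappa-1}e^{-4n(H-1-\kappa)}\sum_ja_j^2.
\]
For large \(H\), this is at most half of the lower bound, for all \(n\geq1\). The remaining region contributes at most \(4\int_{\mathcal D}\abs F^2\). The lemma follows.
\end{proof}

We now define the inputs. Let \(y\) be uniform on \(\mathcal D\). If \(d_k\geq2\), write \(y=(y^{(1)},y^{(2)})\in\R^{d-1}\times\R^{d-1}\). If \(d_k=1\), put \(y^{(1)}=y\) and \(y^{(2)}=0\). Set
\begin{equation}\label{eq:inputs}
x_2=b\,(1,y^{(1)}),\qquad x_1=x_2-2b\,(1,y^{(2)}),\qquad x_l=0\quad(l\geq3),
\end{equation}
where the constant \(b>0\) is small enough that all tokens lie in the unit ball. Every head satisfies
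\begin{equation}\label{eq:psi2}
\psi_2=\tfrac12B^\top(x_1+x_2)+\tfrac12\tanh(g_A(y))\,B^\top(x_2-x_1),
\qquad g_A(y)=b^2(1,y^{(1)})^\top A\,(1,y^{(2)}).
\end{equation}
Any affine function \(a_0+\langle a^{(1)},y^{(1)}\rangle+\langle a^{(2)},y^{(2)}\rangle\) of \(y\) equals \(g_A\) for
\[
A=b^{-2}\begin{pmatrix}a_0&(a^{(2)})^\top\\ a^{(1)}&0\end{pmatrix}.
\]
This matrix has rank at most two. When \(d_k=1\) we take \(a^{(2)}=0\), and the rank is at most one.

By Assumption~\ref{ass:arch}, the row space of \(W_{\mathrm{out}}\) contains a unit vector \(w\) with \(\chi:=w_1-w_2\neq0\). The value map \(B_0=\be_1w^\top\) has norm one and is attainable for every \(d_k\geq1\). With \(B=B_0\), formula \eqref{eq:psi2} becomes \(\psi_2=b\tanh(g_A(y))\,w\). Hence there are a constant \(C_1\geq1\) and heads \(\omega_j^{n,\pm}\in\Omega_{C_1n}\) such that, in the notation of Lemma~\ref{lem:risk},
\[
f_2^\nu=\pm b\chi\,h_j^n\qquad\text{for }\nu=\delta_{\omega_j^{n,\pm}}.
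\]
Write \(f^\nu=f_2^\nu/(b\chi)\). For the inputs \eqref{eq:inputs} and any teacher \(\rho_\ast\), Lemma~\ref{lem:risk}(2) gives
\begin{equation}\label{eq:teacher}
\calE(\nu)-\calE(\rho_\ast)\geq c\,\E\abs{f^\nu-f^{\rho_\ast}}^2\qquad\text{for all }\nu\in\calP(\Omega_\infty).
\end{equation}
In particular, the teacher is a global minimizer.

\subsection{Sharpness in both regimes}

\begin{theorem}[Lower bound for the optimal risk]\label{thm:lower}
Under Assumptions~\ref{ass:arch} and~\ref{ass:bounded}, for all \(N\geq1\) and \(1\leq R\leq\infty\),
\[
\Delta^\ast(N,R)\geq cN^{-2}\min\{N,R^\kappa\}^{1-1/\kappa}.
\]
\end{theorem}

\begin{proof}
Suppose first that \(R\geq C_1\). Put \(n=\lfloor\min\{N^{1/\kappa},R/C_1\}\rfloor\geq1\) and \(m=n^\kappa\leq N\). Let \(K\) consist of the \(2m\) heads \(\omega_j^{n,\pm}\). Let the teacher give mass \(\frac1{2m}\pm\frac1{4N}\) to \(\omega_j^{n,\pm}\), so that
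\[
f^{\rho_\ast}=\frac1{2N}\sum_jh_j^n.
\]
For any \(N\) heads in \(K\), we have \(f^{\widehat\rho^N}=N^{-1}\sum_jk_jh_j^n\) with integers \(k_j\). Each coefficient differs from that of the teacher by at least \(1/(2N)\). By \eqref{eq:teacher} and Lemma~\ref{lem:riesz},
\[
\Delta_N(K,P)\geq\frac cn\cdot\frac m{4N^2}\geq c'N^{-2}\min\{N,R^\kappa\}^{1-1/\kappa}.
\]

If \(1\leq R<C_1\), take \(n=m=1\) and divide both score matrices by \(C_1\). The same argument, with the nonzero function \(\tanh(y_\kappa/C_1)\), gives \(\Delta_N(K,P)\geq cN^{-2}\). This suffices because \(R\) is bounded.
\end{proof}

\begin{remark}[Deterministic labels]\label{rem:labels}
Let \(K\) be compact and \(\varepsilon>0\). The logits \(z_l^\rho\), \(\rho\in\calP(K)\), are equicontinuous functions of \(y\). Cut \(\mathcal D\) into boxes on which they all vary by at most \(\varepsilon\). For each \(l\), divide each box into \(d_v\) parts with volumes proportional to the average label probabilities on the box, and assign one label to each part. The labels are now functions of \(X\), and \(\calE\) has changed by at most \(2\varepsilon\), uniformly on \(\calP(K)\). Letting \(\varepsilon\to0\) shows that Theorem~\ref{thm:lower} also holds for deterministic labels.
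\end{remark}

\subsection{Unconstrained query-key weights}

The preceding example confines the heads to a finite set. The exponent \(1+1/\kappa\) does not depend on this restriction.

\begin{theorem}[Lower bound against arbitrary score matrices]\label{thm:free}
The following statements hold with the inputs \eqref{eq:inputs} and labels drawn from a teacher.
\begin{enumerate}
\item For every \(N\geq2\), there are a data law \(P\), a number \(R\leq C(N\log N)^{1/\kappa}\), and a finite set \(K_0\subset\Omega_R\) such that
\[
\Delta_N(K,P)\geq c\,(N\log N)^{-1-1/\kappa}
\]
for every closed set \(K\) with \(K_0\subset K\subset\Omega_\infty\).
\item There is one data law \(P\) such that, for all \(N\geq2\) and \(\eta>0\),
\[
cN^{-1-1/\kappa}(\log N)^{-6}\leq\Delta_N(\Omega_\infty,P)\leq C_\eta N^{-1-1/\kappa+\eta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
All distances are taken in \(L^2\) of the uniform law on \(\mathcal D\). By \eqref{eq:psi2}, a single head in \(\Omega_\infty\) has \(f^{\delta_\omega}=a_1+a_2\tanh g\). Here \(a_1,a_2\) are affine functions with bounded coefficients, and \(g\) is a polynomial of degree at most two.

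The functions \(\tanh g\) form a bounded VC-subgraph class, since they arise by applying a monotone map to a finite-dimensional linear space. Such a class has a \(\delta\)-net of size at most \((2/\delta)^C\) for every \(\delta\in(0,1]\) \cite[Theorem~2.6.7 and Lemmas~2.6.15, 2.6.18]{VW}. Let \(\mathcal F_N\) be the set of functions \(f^{\widehat\rho^N}\) obtained from \(N\) heads in \(\Omega_\infty\). Discretizing \(a_1,a_2\) as well and averaging, we see that \(\mathcal F_N\) has a \(\delta\)-net of size at most \((2/\delta)^{CN}\).

For \(n\geq2\), put \(m=n^\kappa\) and take independent uniform signs \(\epsilon_j\). Let \(\rho_n\) be uniform on the \(m\) heads \(\omega_j^{n,\epsilon_j}\), so that \(f^{\rho_n}=m^{-1}\sum_j\epsilon_jh_j^n\). Put
\[
r_n=\frac15\sqrt{\frac{c_2}{nm}}.
\]
By Lemma~\ref{lem:riesz}, two sign vectors that differ in at least \(m/4\) places give functions at distance at least \(5r_n\). By Hoeffding's inequality, a fixed ball of radius \(2r_n\) therefore contains \(f^{\rho_n}\) with probability at most \(e^{-m/8}\). For any fixed function \(F\) and any \(\theta\in[n^{-2},1]\), a union bound over a \(\theta r_n\)-net of \(\mathcal F_N\) gives
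\begin{equation}\label{eq:smallball}
\Prob\bigl(\operatorname{dist}(F+\theta f^{\rho_n},\mathcal F_N)<\theta r_n\bigr)\leq\exp\bigl(CN\log n-n^\kappa/8\bigr).
\end{equation}
Let \(n(N)\) be the smallest power of two with \(n(N)^\kappa\geq C_3N\log N\). If the constant \(C_3\) is large enough, then the right side of \eqref{eq:smallball} at \(n=n(N)\) is at most \(2^{-N}\) for all \(N\geq2\). Moreover,
\[
r_{n(N)}^2\geq c\,(N\log N)^{-1-1/\kappa}.
\]

For the first statement, take \(F=0\) and \(\theta=1\). Choose signs for which the event in \eqref{eq:smallball} fails. Use \(\rho_{n(N)}\) as teacher, let \(K_0\) be its support, and apply \eqref{eq:teacher}.

For the second statement, use independent signs on all dyadic scales and put
\[
\rho_\ast=\sum_{i\geq1}\theta_i\rho_{2^i},\qquad\theta_i=\frac1{i(i+1)}\geq4^{-i}.
\]
Given \(N\), let \(i=\log_2n(N)\leq C\log N\). Condition on the other scales and apply \eqref{eq:smallball}. Since \(\sum_{N\geq2}2^{-N}<1\), one choice of signs gives
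\[
\operatorname{dist}(f^{\rho_\ast},\mathcal F_N)^2\geq\theta_i^2r_{n(N)}^2\geq cN^{-1-1/\kappa}(\log N)^{-6}
\]
for all \(N\geq2\) at once. With \(\rho_\ast\) as teacher, \eqref{eq:teacher} gives the lower bound.

For a teacher, the linear term in the proof of Lemma~\ref{lem:risk} vanishes. Hence \(\calE(\nu)-\calE(\rho_\ast)\leq\frac14\norm{z^\nu-z^{\rho_\ast}}_\calH^2\) for every \(\nu\in\calP(\Omega_\infty)\). Theorem~\ref{thm:compress} with \(R=\infty\) now gives the upper bound.
\end{proof}

\subsection{Long sequences}

\begin{proposition}[Return of the sampling rate]\label{prop:long}
We always have \(\Delta^\ast(N,\infty)\leq1/(4N)\). If \(d\geq3\) and \(L\geq4N\), then \(\Delta^\ast(N,\infty)\geq c/N\), where \(c>0\) depends only on \(W_{\mathrm{out}}\).
\end{proposition}

\begin{proof}
For the upper bound, sample \(N\) heads independently from a minimizer. The mean squared logit error is at most \(1/N\), and Lemma~\ref{lem:risk}(1) applies.

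For the lower bound, let \(m=2N\) and choose distinct unit vectors \(u_1,\ldots,u_m\) in the span of \(\be_2,\be_3\). With independent uniform signs \(\epsilon_s\), set \(x_s=(\epsilon_s\be_1+u_s)/2\) for \(s\leq m\), and \(x_l=\be_1\) for \(l>m\). Let \(K\) consist of \(m\) heads with \(A_j=R\,\be_1u_j^\top\) and \(B=B_0\). Let the teacher be uniform on \(K\).

At each position \(l>m\), head \(j\) has its unique largest score at token \(j\). Its feature there tends to \(\epsilon_jw/2\) as \(R\to\infty\). If an empirical measure uses head \(j\) exactly \(k_j\) times, then for \(l>m\),
\[
\lim_{R\to\infty}\E\bigl\lvert f_l^{\widehat\rho^N}-f_l^{\rho_\ast}\bigr\rvert^2
=\frac{\chi^2}4\sum_{j=1}^m\Bigl(\frac{k_j}N-\frac1{2N}\Bigr)^2\geq\frac{\chi^2}{8N}.
\]
There are finitely many choices of \((k_j)\), and at least half of the positions exceed \(m\). Lemma~\ref{lem:risk}(2) with \(R\) large completes the proof.
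\end{proof}

\section{Discussion of the approximation rates}

\paragraph{Two regimes.}
Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{eq:main}. Up to the loss \(\eta\), the worst-case gap is \(N^{-1-1/\kappa}\) for \(N\leq R^\kappa\), and \(R^{\kappa-1}N^{-2}\) for \(N\geq R^\kappa\). For fixed dimensions and no bound on the query-key weights, excess risk \(\varepsilon\) takes \(\varepsilon^{-\kappa/(\kappa+1)+o(1)}\) heads in the worst case. The estimate of \cite{HY} gives \(O(\varepsilon^{-2})\), and sampling from a minimizer gives \(O(\varepsilon^{-1})\).

\paragraph{Head dimension.}
The exponent changes once, between \(d_k=1\) and \(d_k=2\), although the number of parameters of a score matrix keeps growing until \(d_k=d\). The mean-field optimum itself depends on \(d_k\). The faster rate for scalar heads therefore does not mean that they reach a smaller risk.

\paragraph{Sequence length.}
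Every fixed \(L\geq2\) has the same exponent, and two nonzero tokens suffice to attain it. Our constants grow quickly with \(L\), and Proposition~\ref{prop:long} shows that some growth is unavoidable for \(d\geq3\). We have not determined the transition between bounded \(L\) and \(L\geq4N\).

\paragraph{Remaining questions.}
We do not know whether the loss \(\eta\) can be removed. For \(N\) much larger than \(R^\kappa\), our example uses a finite parameter set and relies on the equal weights \(1/N\). A particular set \(K\), or a model with free mixture weights, may admit a faster rate in that regime.

\end{document}
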